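\documentclass[10pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\hX}{\mathbb{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{\Large\bf Worst-Case Rounds to an Approximate Equilibrium in Nonconvex Load Balancing: From $n$ to Nearly $\sqrt n$ as the Tolerance Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric vehicles (EVs) that must charge without interruption turn the flattening of electricity demand into a nonconvex load balancing problem. Gan, Topcu and Low gave a randomized broadcast algorithm for this problem and proved that it converges to a pure Nash equilibrium of an associated game, but they did not bound the number of rounds. We ask how many rounds \emph{any} protocol needs before none of the $n$ loads can lower its cost by more than $\tau$. Admissible sets are finite and scaled to have $\ell_2$ diameter at most one, and a protocol must succeed with probability $2/3$. The worst case is taken over all time resolutions and all sizes of the admissible sets.

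The order of growth changes at a constant tolerance. For $\tau<1/4$, the number of rounds is $n/\tau$ up to a factor $O(\log n)$. For every fixed $\tau>1/2$ it is sublinear: a new algorithm takes $O(n^{1/2+1/(2\lceil2\tau\rceil)}\log n)$ rounds, and $\Omega(\sqrt n)$ rounds are necessary. For $\tau$ between a constant multiple of $\log n$ and $n$, it is $\sqrt{n/\tau}$ up to a factor $O(\log^{3/2}n)$.

In the algorithm, anonymous loads report admissible profiles and the coordinator sees only their sum. For fixed $\tau$, the expected suboptimality of its output is $O(n)$, the order guaranteed for exact equilibria. The lower bounds are information theoretic and hold even if the coordinator sees every individual report. For $\tau\le1/6$, $\Omega(n/\log n)$ rounds are needed even when each EV chooses only the start time of a fixed pattern, if the patterns may have arbitrarily fine features.
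\end{abstract}

\section{Introduction}
A utility that coordinates a large fleet of electric vehicles (EVs) usually does so by negotiation. It broadcasts a signal, the EVs answer with tentative charging profiles, and the exchange is repeated. The negotiation has to end before charging starts, so the number of rounds is a basic measure of a protocol. The outcome should also be stable, since an EV that can save much by deviating has no reason to follow the schedule.

Gan, Topcu and Low \cite{GTL14} studied this negotiation when the admissible profiles of an EV form a nonconvex set, as they do when charging cannot be interrupted. In their algorithm, all EVs update at once by sampling from suitable distributions. For finite sets, it stops almost surely at a pure Nash equilibrium of the game in which the aggregate demand is the price. Every such equilibrium has suboptimality $O(n)$ for $n$ EVs, against an objective of order $n^2$. In their simulations, about twenty rounds suffice at every penetration level tested. They note that updating one EV at a time would take much longer, but they prove no bound on the number of rounds.

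This leaves two questions. How long must the negotiation take? And how much can simultaneous updates gain over sequential ones? We show that both answers depend sharply on how much regret an EV tolerates, measured against its own impact on the price.

\subsection*{Literature review}
Distributed charging under convex constraints is treated in \cite{Ma13,GTL13}. For nonconvex constraints, most later work concerns the objective value. The stochastic Frank--Wolfe method of \cite{Bonnans23} reaches suboptimality $O(n)$, in our scaling, after $O(n)$ iterations, and \cite{Dubois26} treats coupling constraints. Such guarantees control the average regret and allow individual EVs to have a large regret.

The closest result on equilibria is by Liu, Oudjane and Wan \cite{LOW23}. For large nonconvex congestion games, they compute a pure approximate equilibrium whose error is of the order of one player's impact. Their method takes $O(n^3)$ iterations followed by a centralized Shapley--Folkman step, and its error bound grows like the square root of the dimension.

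Simultaneous updates are known to converge quickly for identical tasks that each choose one resource \cite{EM05,Berenbrink07}. In symmetric congestion games, they quickly reach states in which most players are nearly content \cite{Ackermann09}. Lower bounds on the total communication needed to find equilibria of potential games appear in \cite{BDN19,BR20}. Balliu et al.\ \cite{Balliu25} study local search on a graph whose nodes exchange unbounded messages with their neighbors. They obtain polylogarithmic algorithms for bounded degree, and an $\Omega(\sqrt n)$ lower bound for locally optimal cuts when the degree is unbounded. Distance in the graph is the obstacle there, whereas here a broadcast reaches every load in one round.

To our knowledge, no earlier protocol brings the regret of every load down to a constant multiple of one load's impact in $o(n)$ rounds, uniformly in the dimension.

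\subsection*{Summary of contributions}
Let $R(n,\tau)$ be the worst-case number of rounds needed to reach, with probability $2/3$, a profile at which every load has regret at most $\tau$. The admissible sets are finite and have diameter at most one. Their sizes and the time resolution are unrestricted. We prove the following bounds.

\begin{center}
\begin{tabular}{l|l|l}
Tolerance & Lower bound on $R(n,\tau)$ & Upper bound on $R(n,\tau)$\\ \hline
$0<\tau<1/4$ & $\Omega(n/\tau)$ & $O((n/\tau)\log n)$\\
fixed $\tau>1/2$ & $\Omega(\sqrt n)$ & $O(n^{1/2+1/(2\lceil2\tau\rceil)}\log n)$\\
$4\lceil\log_2n\rceil+4\le\tau\le n$ & $\Omega(\sqrt{n/\tau})$ & $O(\sqrt{n/\tau}\,\log^{3/2}n)$
\end{tabular}
\end{center}

First, we show that $O(\sqrt n)$ rounds of admissible reports achieve, in expectation, the decrease guaranteed by an exact proximal step on the nonconvex problem (Theorem \ref{thm:prox}).

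Second, we turn proximal steps into an equilibrium by letting each load accumulate a few switching costs (Theorem \ref{thm:main}). Each new switching cost divides the remaining optimality gap by a chosen factor, and adds only a bounded amount to the regret of any load. This gives the upper bounds. They hold for every game whose potential is a convex function of the aggregate with $1$-Lipschitz gradient, plus private costs.

Third, we prove lower bounds against all protocols (Theorems \ref{thm:linear}--\ref{thm:shift}). For $\tau<1/4$, they show that a short warm start followed by one update at a time is optimal up to a logarithmic factor.

We do not locate the transition within $1/4\le\tau\le1/2$, and we do not determine the exact exponent for fixed $\tau>1/2$. The hard instances need a time resolution that grows with $n$, so the lower bounds do not apply to a fixed number of time slots.

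\section{Problem formulation}
\subsection{The load balancing game}
We use the model of \cite{GTL14}. There are $n\ge2$ loads and a base load $b$ on a horizon $[0,T]$. Load $i$ chooses a profile $x_i$ from a finite set $\hX_i\subset L^2[0,T]$. Write $\hX=\prod_i\hX_i$ and
\[ d(x):=b+\sum_{i=1}^nx_i,\qquad \|x-u\|^2:=\sum_{i=1}^n\|x_i-u_i\|^2 . \]
The load balancing problem is to minimize $\|d(x)\|^2$ over $\hX$. An \emph{instance} satisfies Assumptions A1--A4 of \cite{GTL14}: the profiles in each $\hX_i$ are bounded (A1) and Lipschitz (A2), and they have a common integral (A3) and a common squared norm $Y_i$ (A4). We place no uniform bound on the Lipschitz constants or on $|\hX_i|$. We choose the unit of power so that
\begin{equation}\label{diam}
\|y-y'\|\le1\qquad\text{for all $i$ and all }y,y'\in\hX_i .
\end{equation}

Load $i$ pays $\ip{d(x)}{x_i}$. By A4, a unilateral deviation changes this cost by exactly the change in the potential $\Phi(x)=\frac12\|d(x)\|^2$.

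\begin{definition}
The \emph{regret} of load $i$ at $x\in\hX$ is $\Phi(x)-\min_{y\in\hX_i}\Phi(x_{-i},y)$. A profile is a \emph{$\tau$-equilibrium} if every load has regret at most $\tau$.
\end{definition}

The stationary profiles of the algorithm in \cite{GTL14} are the $0$-equilibria.

\subsection{Protocols}
The coordinator knows $b$, load $i$ knows $\hX_i$, and everyone knows $n$ and $\tau$. In one \emph{round}, the coordinator broadcasts a message, each load reports a profile in its own set $\hX_i$, and the coordinator observes the sum of the reports. All parties may use memory and randomness. The output is the profile reported in the last round.

\begin{definition}
$R(n,\tau)$ is the least $r\ge1$ such that some $r$-round protocol outputs a $\tau$-equilibrium with probability at least $2/3$ on every instance with $n$ loads that satisfies \eqref{diam}.
\end{definition}

\begin{remark}\label{rem:general}
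Our algorithms are analyzed in a more general setting. The $\hX_i$ are any finite subsets of a Hilbert space that satisfy \eqref{diam}, and
\begin{equation}\label{general}
\Phi(x)=f(d(x))+\sum_{i=1}^n\ell_i(x_i).
\end{equation}
Here $f$ is a publicly known convex function with $1$-Lipschitz gradient, and $\ell_i:\hX_i\to\mathbb R$ is arbitrary and known to load $i$. Assumptions A1--A4 are not needed.

This setting also covers nonlinear prices. Suppose load $i$ pays $\ip{\nabla f(d)}{x_i}+\ell_i(x_i)$ and all profiles have norm at most $\rho$. A deviation from $x_i$ to $y$ moves $d$ to some $d'$. The changes in cost and in $\Phi$ differ by
\[ \ip{\nabla f(d')-\nabla f(d)}{y}-\big[f(d')-f(d)-\ip{\nabla f(d)}{d'-d}\big], \]
which is at most $\rho+\frac12$ in absolute value. So a $\tau$-equilibrium for $\Phi$ is a $(\tau+\rho+\frac12)$-equilibrium of this game.
\end{remark}

\subsection{Application to EV charging}
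For an EV that cannot be interrupted, $\hX_i$ consists of time shifts of one nonnegative pattern. Suppose, as in the case study of \cite{GTL14}, that the EVs are identical and that two admissible shifts are disjoint. Scaling the diameter to one gives $Y_i=1/2$. Thus $\tau=1/2$ is exactly the part $\ip{x_i}{x_i}$ of an EV's bill that is caused by its own demand. The average bill is of order $n$, so a constant $\tau$ means a regret of $O(1/n)$ times the average bill.

\section{Distributed algorithms}\label{sec:alg}
The algorithm of \cite{GTL14} can be slow even when the tolerance is large.

\begin{example}\label{ex:slow}
With equal weights, that algorithm starts from $x_i=0$ and samples the next profile of load $i$ with mean equal to the projection of $x_i-(d(x)-x_i)/(n-1)$ onto $\mathrm{conv}(\hX_i)$. Let one load have two profiles $y,y'$ at distance one, let every other load have a single constant profile, and let $b=2\tau(y-y')$. The flexible load has regret $2\tau$ at $y$. It picks $y$ in the first iteration with probability at least $\frac12-\frac{2\tau}{n-1}$, and leaves $y$ with probability at most $\frac{2\tau}{n-1}$ per iteration. Success with probability $2/3$ therefore takes at least $(n-1)/(12\tau)$ iterations.
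\end{example}

Throughout this section we work in the setting of Remark \ref{rem:general}.

\subsection{A proximal step from admissible reports}
\subsection*{\bf Infrastructure requirement}
As in \cite{GTL14}, the coordinator broadcasts one profile per round, here with a few scalars attached. The loads run identical code and need no identifiers. Unlike in \cite{GTL14}, the parties keep some memory. The coordinator stores a running average, and each load stores a few profiles and a local cost function $\lambda_i:\hX_i\to\mathbb R$. Put
\[ \Psi(x):=f(d(x))+\sum_{i=1}^n\lambda_i(x_i). \]

\subsection*{\bf Algorithm statement}
Let $A_s:=s(s+1)/2$, and let $\Theta(\hX_i)$ be the set of probability distributions on $\hX_i$.

\begin{algorithm}[!h]
\caption{$\mathrm{Prox}(x)$}\label{alg:prox}
\begin{algorithmic}
\REQUIRE An integer $k\ge1$, local costs $\lambda_i$, and $x\in\hX$ with $d(x)$ known to the coordinator.
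\ENSURE A profile $x'\in\hX$.
\STATE {\bf Initialization} $a^0\leftarrow d(x)$; $m^0\leftarrow d(x)$; each load sets $z_i^0\leftarrow x_i$.
\FOR{$s=1,\dots,k$}
\STATE The coordinator sets $w^s\leftarrow(A_{s-1}m^{s-1}+s\,a^{s-1})/A_s$ and broadcasts $g^s\leftarrow\nabla f(w^s)$.
\STATE Each load $i$ finds a minimizer $P_i^s$ over $P\in\Theta(\hX_i)$ of
\begin{equation}\label{local}
\Ex_{y\sim P}\Big[s\big(\ip{g^s}{y}+\lambda_i(y)\big)+\tfrac{s+6}{2}\|y-x_i\|^2\Big]+2n\big\|\Ex_{y\sim P}[y]-z_i^{s-1}\big\|^2 .
\end{equation}
\STATE It stores the mean $z_i^s$ of $P_i^s$ and reports an independent sample $y_i^s\sim P_i^s$.
\STATE The coordinator sets $a^s\leftarrow d(y^s)$ and $m^s\leftarrow(A_{s-1}m^{s-1}+s\,a^s)/A_s$.
\ENDFOR
\STATE Each load independently draws $s\in\{1,\dots,k\}$ with probability $s/A_k$ and reports $x_i'\leftarrow y_i^s$.
\end{algorithmic}
\end{algorithm}

A call takes $k+1$ rounds. Problem \eqref{local} is a convex quadratic program over a simplex, like the local problem in \cite{GTL14}. The term $\|y-x_i\|^2$ pays for the variance of sampling. This variance is small when few loads want to move, and therefore the following bound has no additive noise term.

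\subsection*{\bf Convergence rate}
\begin{theorem}\label{thm:prox}
Let $f$ be convex with $1$-Lipschitz gradient, let the $\hX_i$ be finite, and put
\begin{equation}\label{theta}
\theta:=\big(1+6\sqrt n/k\big)^2 .
\end{equation}
For all local costs $\lambda_i$ and all $x\in\hX$, the output of Algorithm \ref{alg:prox} satisfies
\[ \Ex\,\Psi(x')\le\min_{u\in\hX}\Big\{\Psi(u)+\frac\theta2\|u-x\|^2\Big\}. \]
\end{theorem}

The proof is in Appendix \ref{app:prox}. The minimum ranges over joint deviations of any number of loads. Under \eqref{diam}, one call with $k=\lceil\sqrt n\,\rceil$ already gives expected suboptimality $O(n)$ from any starting profile.

\subsection{From proximal steps to an equilibrium}
\subsection*{\bf Idea of the algorithm}
Repeating Algorithm \ref{alg:prox} need not reach an equilibrium quickly, because each call may create new profitable deviations. However, among $S$ consecutive calls, a typical one gains at most a $1/S$ fraction of the optimality gap. Let $x$ be the input of such a call. By Theorem \ref{thm:prox}, $x$ is nearly a \emph{global} minimizer of $\Psi+\frac\theta2\|\cdot-x\|^2$. The loads then add this switching cost to their local costs permanently, and the argument starts again with a gap that is $S$ times smaller. After $q$ such stages, the remaining gap is small enough to be spent one move at a time.

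\subsection*{\bf Algorithm statement}
Let $M:=\lceil\log_2n\rceil+1$. Call a load \emph{unhappy} if it can lower the current function $\Psi$ by more than $\eta$ on its own. A load can test this once it knows $d(x)$.

\begin{algorithm}[!h]
\caption{Accumulated switching costs}\label{alg:main}
\begin{algorithmic}
\REQUIRE Integers $k\ge1$, $S\ge1$, $q\ge0$, a threshold $\eta>0$, and $\theta$ as in \eqref{theta}.
\STATE {\bf Initialization} Each load sets $\lambda_i\leftarrow\ell_i$ and reports any $x_i\in\hX_i$. Then $x\leftarrow\mathrm{Prox}(x)$.
\FOR{stage $j=1,\dots,q$}
\STATE The coordinator draws $\nu$ uniformly from $\{0,\dots,S-1\}$, and $x\leftarrow\mathrm{Prox}(x)$ is run $\nu$ times.
\STATE Each load sets $\lambda_i(\cdot)\leftarrow\lambda_i(\cdot)+\frac\theta2\|\cdot-x_i\|^2$.
\ENDFOR
\LOOP
\STATE The coordinator broadcasts $d(x)$ and a uniformly drawn $p\in\{2^{-1},\dots,2^{-M}\}$. Each unhappy load, independently with probability $p$, proposes a best response $y_i$ for $\Psi$ by reporting it. All others report $x_i$.
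\STATE The coordinator broadcasts the difference $v$ between the observed aggregate and $d(x)$. Proposers with $y_i-x_i=v$ report $y_i$ again. All others report $x_i$.
\STATE If the difference is again $v$, these reports become the new $x$. Otherwise $x$ is kept. The decision is attached to the next broadcast.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection*{\bf Stationary profiles and optimality}
\begin{theorem}\label{thm:main}
In the setting of Remark \ref{rem:general}, the final loop of Algorithm \ref{alg:main} almost surely reaches a profile $x^\infty$ with no unhappy load, and $x$ never changes afterwards. Moreover:
\begin{enumerate}
\item[(i)] $x^\infty$ is a $(q\theta/2+\eta)$-equilibrium of the original game;
\item[(ii)] $\Ex\,\Phi(x^\infty)\le\min_{\hX}\Phi+\theta n/2$;
\item[(iii)] the expected number of rounds until then is at most
\begin{equation}\label{rounds}
1+(k+1)\big(1+q(S-1)\big)+\frac{8M\theta n}{\eta S^q}.
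\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. The bounds do not involve the dimension, the base load or the sizes of the sets. Suitable parameters, given in Appendix \ref{app:cor}, yield the following.

\begin{corollary}\label{cor:upper}
The following bounds hold for $R(n,\tau)$, and equally in the setting of Remark \ref{rem:general}.
\begin{enumerate}
\item[(a)] For $0<\tau\le1$, $O((n/\tau)\log n)$ rounds suffice.
\item[(b)] For fixed $\tau>1/2$, $O(n^{1/2+1/(2\lceil2\tau\rceil)}\log n)$ rounds suffice, with a constant that depends only on $\tau$.
\item[(c)] For $4M\le\tau\le n$, $O(\sqrt{n/\tau}\,\log^{3/2}n)$ rounds suffice.
\end{enumerate}
In (a) and (b), the output has expected suboptimality $O(n)$.
\end{corollary}

Thus the exponent of $n$ is at most $3/4$ for $\tau>1/2$ and at most $2/3$ for $\tau>1$.

For comparison with \cite{LOW23}, take equal weights, uniformly bounded profiles, and prices $g(d/n)$, where $g$ acts coordinatewise and is nondecreasing and $1$-Lipschitz. Apply Remark \ref{rem:general} with $\nabla f(d)=n\,g(d/n)$, which multiplies all costs by $n$. For every fixed $\delta>0$, this gives a pure $O(1/n)$-equilibrium in $O(n^{1/2+\delta})$ rounds, with constants independent of the dimension.

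\subsection*{\bf Connection to prior work}
Optimizing over a distribution and then sampling from it comes from \cite{GTL14}. The extrapolation in Algorithm \ref{alg:prox} is Nesterov's acceleration \cite{Nesterov04}, analyzed along the lines of \cite{Lan12}. Selecting at random among past reports is used in \cite{Bonnans23}. Penalties accumulated around successive points appear in the Borwein--Preiss variational principle \cite{BP87} and in recursive regularization \cite{AZ18}. Raising the required gain from phase to phase in order to stop cascades is used in \cite{Balliu25}. Isolating one proposer with geometrically spaced probabilities is standard in radio networks \cite{BGI92}.

\section{Worst-case studies}\label{sec:lower}
The lower bounds hold for a stronger class of protocols. In a \emph{$B$-assisted protocol}, the loads have identifiers, the coordinator sees each report separately, and each load may attach $B$ arbitrary bits to each report. The integer $B\ge0$ may depend on $n$ and $\tau$ in any way. Computation and the length of broadcasts are unrestricted.

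\subsection{Small tolerance}
\begin{theorem}\label{thm:linear}
Let $0<\tau<1/4$. A $B$-assisted protocol that outputs a $\tau$-equilibrium with probability at least $2/3$ on every instance satisfying \eqref{diam} has at least $n/(48\tau)-3$ rounds.
\end{theorem}

The proof is in Appendix \ref{app:linear}. The instance contains a hidden chain of improving moves, each enabled by the one before. A long chain alone would not be enough, because a protocol could start false chains in the middle and stop at an equilibrium made of short pieces. We prevent this by letting each profile encode the whole history of the chain. Letting $\tau\to0$ shows that no number of rounds depending only on $n$ suffices for exact equilibria.

\subsection{Arbitrary tolerance}
\begin{theorem}\label{thm:sqrt}
Let $\tau\ge0$. A $B$-assisted protocol that outputs a $\tau$-equilibrium with probability at least $2/3$ on every instance satisfying \eqref{diam} has at least $\frac16\sqrt{n/(2\tau+1)}-5$ rounds. The same bound holds if the output is instead required to satisfy $\|d(x)\|^2\le\min_{u\in\hX}\|d(u)\|^2+n(\tau+\frac12)$.
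\end{theorem}

The proof is in Appendix \ref{app:sqrt}. It adapts Nesterov's chain quadratic \cite{Nesterov04}, whose odd and even links were split between two machines in \cite{AS15}. Here each link is hidden among many decoys. The second statement shows that $\sqrt n$ is also the optimal order of rounds for suboptimality $O(n)$.

Since $R(n,\tau)\ge1$, Theorems \ref{thm:linear} and \ref{thm:sqrt} and Corollary \ref{cor:upper} give the table in the introduction. Since $R$ is nonincreasing in $\tau$, they also give $R(n,\tau)=n^{1/2+o(1)}$ whenever $\tau\to\infty$ and $\tau=n^{o(1)}$.

\subsection{EVs that choose only a start time}
For fixed $\tau$, the instances above span a space of dimension polynomial in $n$ and $B$. Their admissible sets are exponentially large and do not consist of time shifts. A nearly linear bound holds for time shifts as well.

\begin{theorem}\label{thm:shift}
Let $\tau\le1/6$. Consider the instances satisfying \eqref{diam} in which each $\hX_i$ is a finite set of time shifts of one nonnegative Lipschitz pattern. A $B$-assisted protocol that outputs a $\tau$-equilibrium with probability at least $2/3$ on all these instances has $\Omega(n/\log(n+B))$ rounds.
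\end{theorem}

The proof is in Appendix \ref{app:shift}. The patterns are public there, and only the admissible start times are private. The construction uses exponentially many start times and exponentially fine features.

\section{Conclusions}
We have determined, up to logarithmic factors, the worst-case number of rounds needed to reach a $\tau$-equilibrium in two ranges, for finite admissible sets of diameter at most one and unrestricted time resolution. It is $n/\tau$ for $\tau<1/4$, and it is $\sqrt{n/\tau}$ for $\tau$ between a multiple of $\log n$ and $n$. Any fixed tolerance above $1/2$ already allows $O(n^{3/4}\log n)$ rounds with aggregate feedback only, while the expected suboptimality stays $O(n)$.

Two questions remain open. One is the exact tolerance in $[1/4,1/2]$ at which the linear behavior ends. The other is whether some fixed tolerance allows $n^{1/2+o(1)}$ rounds.

\appendices
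\section{Proof of Theorem \ref{thm:prox}}\label{app:prox}
Fix $u\in\hX$. Put $D(y):=\frac12\|y-x\|^2$ and $\Lambda(y):=\sum_i\lambda_i(y_i)$. Let $\Ex_s$ denote expectation given everything before the samples $y^s$ are drawn. Under this conditioning, $g^s$ and $z^s$ are fixed.

\emph{The loads.} Restrict \eqref{local} to the segment from $P_i^s$ to the point mass at $u_i$, parametrized by $[0,1]$. This gives a quadratic with leading coefficient $2n\|u_i-z_i^s\|^2$, and its slope at $0$ is nonnegative. Its value at $1$ therefore exceeds its value at $0$ by at least that coefficient. Summing over $i$ and adding $s\ip{g^s}{b}$ to both sides,
\begin{align}
&\Ex_s\big[s\ip{g^s}{a^s}+s\Lambda(y^s)+(s+6)D(y^s)\big]+2n\|z^s-z^{s-1}\|^2\nonumber\\
&\qquad\le s\ip{g^s}{d(u)}+s\Lambda(u)+(s+6)D(u)+2n\big(\|u-z^{s-1}\|^2-\|u-z^s\|^2\big).\label{p1}
\end{align}

\emph{The coordinator.} The definitions give
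\[ A_s(m^s-w^s)=s(a^s-a^{s-1})=A_{s-1}(m^{s-1}-w^s)+s(a^s-w^s). \]
We use the Lipschitz gradient and $s^2/(2A_s)\le1$, and then convexity:
\begin{align}
A_sf(m^s)&\le A_{s-1}\big[f(w^s)+\ip{g^s}{m^{s-1}-w^s}\big]+s\big[f(w^s)+\ip{g^s}{a^s-w^s}\big]+\|a^s-a^{s-1}\|^2\nonumber\\
&\le A_{s-1}f(m^{s-1})+sf(d(u))+s\ip{g^s}{a^s-d(u)}+\|a^s-a^{s-1}\|^2.\label{p2}
\end{align}

\emph{The sampling noise.} Let $\xi^s:=\sum_i(y_i^s-z_i^s)$ and $\xi^0:=0$. The samples are conditionally independent, and a variance is at most the second moment about any point. Hence $\Ex_s\xi^s=0$ and $\Ex_s\|\xi^s\|^2\le2\,\Ex_sD(y^s)$. We have $a^s-a^{s-1}=\xi^s+\sum_i(z_i^s-z_i^{s-1})-\xi^{s-1}$, so
\begin{equation}\label{p3}
\Ex_s\|a^s-a^{s-1}\|^2\le\Ex_s\|\xi^s\|^2+2n\|z^s-z^{s-1}\|^2+2\|\xi^{s-1}\|^2 .
\end{equation}

Take expectations in \eqref{p1}--\eqref{p3}, add them, and sum over $s=1,\dots,k$. The inner products and the terms $2n\|z^s-z^{s-1}\|^2$ cancel. The noise terms total at most $3\sum_s\Ex\|\xi^s\|^2\le6\sum_s\Ex D(y^s)$. Since $A_0=0$ and $2n\|u-z^0\|^2=4nD(u)$, division by $A_k$ gives
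\begin{equation}\label{p4}
\Ex\Big[f(m^k)+\sum_{s=1}^k\frac{s}{A_k}\big(\Lambda(y^s)+D(y^s)\big)\Big]\le\Psi(u)+\Big(1+\frac{6k+4n}{A_k}\Big)D(u).
\end{equation}
The last factor in parentheses is at most $1+12/k+8n/k^2\le\theta$.

\emph{The final selection.} Condition on $y^1,\dots,y^k$. The $x_i'$ are independent and $d(x')$ has mean $m^k$. As above, the variance of $d(x')$ is at most twice the mean of $D(x')$. By the Lipschitz gradient, the mean of $f(d(x'))$ is at most $f(m^k)$ plus the mean of $D(x')$. Both $\Lambda$ and $D$ are sums over the loads, so $\Lambda(x')+D(x')$ has mean $\sum_s(s/A_k)(\Lambda(y^s)+D(y^s))$. Hence $\Ex\Psi(x')$ is at most the left side of \eqref{p4}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $x^{(j)}$ and $\Psi_j$ be the profile and the function $\Psi$ at the end of stage $j$, where stage $0$ is the initialization. Thus
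\[ \Psi_0=\Phi,\qquad\Psi_j=\Psi_{j-1}+\tfrac\theta2\|\cdot-x^{(j)}\|^2 . \]
Define $\Delta_j:=\Psi_j(x^{(j)})-\min_\hX\Psi_j$. Theorem \ref{thm:prox} and \eqref{diam} give $\Ex\Delta_0\le\theta n/2$.

\emph{Each stage divides the gap by $S$.} Condition on the first $j-1$ stages, and put
\[ G(x):=\Psi_{j-1}(x)-\min_{u\in\hX}\Big\{\Psi_{j-1}(u)+\tfrac\theta2\|u-x\|^2\Big\}. \]
Let $\chi^0=x^{(j-1)}$, and let $\chi^1,\dots,\chi^S$ be the profiles that $S$ consecutive calls of Algorithm \ref{alg:prox} would produce. Then $x^{(j)}=\chi^\nu$ with $\nu$ independent of these profiles, and $\Delta_j=G(\chi^\nu)$. By Theorem \ref{thm:prox},
\[ \Ex G(\chi^s)\le\Ex\Psi_{j-1}(\chi^s)-\Ex\Psi_{j-1}(\chi^{s+1}). \]
Average over $s=0,\dots,S-1$ and use $\Psi_{j-1}(\chi^S)\ge\min_\hX\Psi_{j-1}$. The conditional mean of $\Delta_j$ is then at most $\Delta_{j-1}/S$. Therefore
\begin{equation}\label{gapq}
\Ex\Delta_q\le\frac{\theta n}{2S^q}.
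\end{equation}

\emph{The final loop.} Call one pass through the loop a trial. It takes two rounds. A proposer has $y_i\ne x_i$, so nothing changes if $v=0$. If $v\ne0$ and exactly $c$ loads repeat their proposals, the second difference is $cv$, which is accepted only if $c=1$. So every change of $x$ is a best response of a single unhappy load, and it lowers $\Psi_q$ by more than $\eta$. There are at most $\Delta_q/\eta$ changes.

Suppose $U\ge1$ loads are unhappy. One of the $M$ values of $p$ satisfies $1/4<Up\le1/2$. For this value, exactly one load proposes with probability $Up(1-p)^{U-1}\ge1/8$, and then its move is accepted. So while some load is unhappy, the expected number of trials until the next change is at most $8M$. By \eqref{gapq}, the expected number of rounds spent in the loop until no load is unhappy is at most $16M\,\Ex\Delta_q/\eta\le8M\theta n/(\eta S^q)$. Before the loop there are one initial round and at most $1+q(S-1)$ calls of $k+1$ rounds each. This proves (iii) and almost sure termination.

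For (i), note that $\Psi_q(x)-\Phi(x)=\sum_i\sum_{j=1}^q\frac\theta2\|x_i-x_i^{(j)}\|^2$. By \eqref{diam}, the $i$th summand lies in $[0,q\theta/2]$. A unilateral deviation from $x^\infty$ lowers $\Psi_q$ by at most $\eta$, so it lowers $\Phi$ by at most $\eta+q\theta/2$.

For (ii), follow the value of the current function $\Psi$ at the current profile. After the initialization, its mean is at most $\min_\hX\Phi+\theta n/2$. A call of Algorithm \ref{alg:prox} does not increase its mean, by Theorem \ref{thm:prox} with $u=x$. Adding a switching cost leaves it unchanged, and the loop does not increase it. Finally $\Phi\le\Psi_q$. This proves (ii), and it gives the same bound for the current profile at any time in the loop. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:upper}}\label{app:cor}
Run Algorithm \ref{alg:main} for three times the number of rounds in \eqref{rounds}, rounded up, and then let the loads report $x$. By Markov's inequality, the output is $x^\infty$ with probability at least $2/3$. It remains to choose parameters with $q\theta/2+\eta\le\tau$.

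(a) Take $q=0$, $S=1$, $\eta=\tau$ and $k=\lceil\sqrt n\,\rceil$. Then $\theta\le49$, and \eqref{rounds} is $O(\sqrt n+(n/\tau)\log n)$.

(b) Take $q=\lceil2\tau\rceil-1$, so that $1\le q<2\tau$. Fix $\theta_0$ with $1<\theta_0<2\tau/q$, and put $\eta=\tau-q\theta_0/2$. Take
\[ k=\big\lceil6\sqrt n/(\sqrt{\theta_0}-1)\big\rceil,\qquad S=\big\lceil n^{1/(2q+2)}\big\rceil . \]
Then $\theta\le\theta_0$, and both $kS$ and $n/S^q$ are $O(n^{1/2+1/(2q+2)})$.

(c) Take $q=M$, $S=2$, $\eta=\tau/2$ and $k=\lceil12\sqrt{nM/\tau}\,\rceil$. Both $1$ and $6\sqrt n/k$ are at most $\frac12\sqrt{\tau/M}$, so $\theta\le\tau/M$. Since $2^M\ge2n$, the last term of \eqref{rounds} is at most $8$. The other terms are $O(M\sqrt{nM/\tau})$.

In (a) and (b), $\theta$ is bounded, so the last paragraph of Appendix \ref{app:main} gives expected suboptimality $O(n)$. \hfill$\blacksquare$

\section{Reduction from pointer chasing}\label{app:reduction}
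Alice holds $F_A:[N]\to[N]$ and Bob holds $F_B:[N]\to[N]$. Write $F_r=F_A$ for odd $r$ and $F_r=F_B$ for even $r$. Define $p_0=1$ and $p_r=F_r(p_{r-1})$. We use the following consequence of the theorem of Yehudayoff \cite{Yeh20}, which sharpens that of Nisan and Wigderson \cite{NW93}.

\begin{lemma}[\!\cite{Yeh20}]\label{lem:pc}
There are absolute constants $c,C>0$ with the following property. If a public-coin protocol exchanges at most $L-2$ messages and outputs $p_L$ with probability at least $2/3$ on every input, then it communicates at least $cN/L-CL\log N$ bits in the worst case.
\end{lemma}

\begin{lemma}\label{lem:red}
There is an absolute constant $C_0$ with the following property. Let $\beta\ge1$ and $N\ge(nL\beta)^{C_0}$. Suppose that each pair $(F_A,F_B)$ is assigned an instance and a set of acceptable outputs such that:
\begin{enumerate}
\item[(i)] $b$ is fixed, and each load belongs to a fixed party whose function determines its set $\hX_i$;
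\item[(ii)] what a load sends in one round can be written in $\beta$ bits, in a code independent of $(F_A,F_B)$;
\item[(iii)] Bob can compute $p_L$ from $F_B$ and any acceptable output.
\end{enumerate}
Then a $B$-assisted protocol whose output is acceptable with probability at least $2/3$ on all these instances has at least $L-3$ rounds.
\end{lemma}

\begin{proof}
Suppose it has $r\le L-4$ rounds. Both parties simulate the coordinator with public coins, and each simulates its own loads. They speak alternately. Message $j$ contains everything that the sender's loads send in rounds up to $\min\{j,r\}$ and that has not yet been transmitted. The sender can compute this, since the earlier messages contain the other party's reports up to round $j-1$. After $r+1$ messages both parties know the output, and Bob announces $p_L$. This uses at most $L-2$ messages and at most $nL\beta+\lceil\log_2N\rceil$ bits. For large $C_0$, this contradicts Lemma \ref{lem:pc}.
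\end{proof}

In Appendices \ref{app:linear} and \ref{app:sqrt}, all profiles come from a fixed list of at most $N^{L+1}$ vectors. So (ii) holds with $\beta=B+\lceil(L+1)\log_2N\rceil$, and $N$ can be taken polynomial in $n$, $L$ and $B$. Those instances use $m:=\lfloor n/2\rfloor\ge n/3$ loads for each party. If $n$ is odd, the remaining load has the single profile $0$.

We describe those instances in a Euclidean space, with equal norms within each $\hX_i$. To obtain functions of time, map the $j$th basis vector to $\sqrt{2/T}\cos(2\pi jt/T)$, $j\ge1$. This is an isometry into smooth functions of integral zero, so A1--A4 hold. Adding a common constant makes all profiles nonnegative. It preserves A1--A4, distances, regrets and differences of objective values.

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}
Put $K:=2\max\{1,\lfloor1/(16\tau)\rfloor\}$ and $L:=mK$. Then $K\ge1/(16\tau)$, so $L\ge n/(48\tau)$. Also $1/(8K-12)>\tau$. Indeed, for $K=2$ this is the assumption $\tau<1/4$, and otherwise $8K\le1/\tau$. We can therefore choose $\varepsilon>0$, depending only on $\tau$, such that
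\[ Y:=\frac1{2(1+\varepsilon)}\quad\text{and}\quad\gamma:=\frac{Y}{4K-6}\qquad\text{satisfy}\qquad\gamma-2\varepsilon Y>\tau . \]

\emph{Steps and weights.} Divide the steps $1,\dots,L$ into $m$ consecutive groups of length $K$. Each group has two \emph{partner} loads. One belongs to Alice and owns the odd steps of the group. The other belongs to Bob and owns the even steps. For $0\le r\le L$, let $\bar r\in\{0,\dots,K-1\}$ be the residue of $r$ modulo $K$, and put
\[ J_r:=\begin{cases}\gamma,&\bar r=0,\\(2\bar r-1)\gamma,&\bar r\ge1.\end{cases} \]
Then $\gamma\le J_r\le Y/2$.

\emph{Histories.} A history of length $r$ is a sequence $h=(h_0,\dots,h_r)$ in $[N]$ with $h_0=1$. Write $h^-$ for $h$ without its last entry. Call $h$ \emph{valid} if $h_j=F_j(h_{j-1})$ for all $1\le j\le r$ with $j\equiv r\pmod2$. Validity depends on only one party's function. The \emph{true} history of length $r$ is $(p_0,\dots,p_r)$. It is valid, and
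\begin{equation}\label{true}
\text{if $h$ and $h^-$ are both valid, then both are true,}
\end{equation}
because together they impose the conditions of both parities.

\emph{Profiles.} Fix a unit vector $\phi(h)$ for every history, valid or not. Histories of different lengths get orthogonal vectors. Distinct histories of equal length get vectors whose inner product is at most $\varepsilon$ in absolute value. Random sign vectors achieve this with $O(\varepsilon^{-2}L\log N)$ coordinates for each length. Let $e_1,\dots,e_n$ be orthonormal and orthogonal to all $\phi(h)$. For each step $r$ that load $i$ owns and each valid $h$ of length $r$, put into $\hX_i$ the vector
\[ v(h):=\sqrt{J_r}\,\phi(h)-\sqrt{J_{r-1}}\,\phi(h^-)+\sqrt{Y-J_r-J_{r-1}}\;e_i . \]
A load that chooses $v(h)$ \emph{holds} $h$. The base load is $b:=\sqrt{J_0}\,\phi((1))$, and we say that it holds the history of length $0$.

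Every $v(h)$ has squared norm $Y$. Two steps owned by one load differ by at least two, so any two profiles of that load have inner product at least $-\varepsilon Y$. Their squared distance is at most $2(1+\varepsilon)Y=1$, which gives \eqref{diam}.

\emph{Costs.} If a history $h$ of length $r+1$ and its prefix $h^-$ are both held, we say that their holders share a \emph{link} of weight $J_r$. The profile of a load at step $r$ is orthogonal to every other term of $d(x)$, except those of the holders of steps $r-1$ and $r+1$. Each step has at most one holder. The corresponding inner products are $-J_{r-1}$ and $-J_r$ when there is a link, and at most $\varepsilon Y/2$ in absolute value otherwise. Hence the cost of a load is within $\varepsilon Y$ of
\[ Y-(\text{total weight of its links}). \]

\emph{Equilibria.} Fix a profile, and let $r$ be the largest length of a true history that is held. Suppose $r<L$, and let $i$ own step $r+1$. Load $i$ is not the holder of step $r$. By switching to the true history of length $r+1$, it obtains a link of weight $J_r$. We claim that its present links weigh at most $J_r-\gamma$.

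This is clear if it has no link. Otherwise, by \eqref{true}, it holds a true history, of some length $r'$. By maximality and parity, $r'\le r-1$. Since $r'$ and $r+1$ lie in the same group, so does $r$, and $2\le\bar r\le K-1$. Thus the partner of $i$ holds step $r$. There are two possible links.
\begin{itemize}
\item A link to step $r'+1$ must be with the partner. Then $r'+1=r$, and the weight is $J_{r-1}=J_r-2\gamma$.
\item A link to step $r'-1$ cannot be with the partner. Then $r'$ is the first step of its group, and the weight is $J_{r'-1}=\gamma$.
\end{itemize}
Their total is at most $J_r-\gamma$, which proves the claim. Load $i$ therefore has regret at least $\gamma-2\varepsilon Y>\tau$.

It follows that at every $\tau$-equilibrium the owner of step $L$ holds $(p_0,\dots,p_L)$. Lemma \ref{lem:red} gives at least $L-3\ge n/(48\tau)-3$ rounds. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}
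Let $L$ be the largest even integer strictly below $\frac16\sqrt{n/(2\tau+1)}$. It suffices to prove a lower bound of $L-3$, and we may assume $L\ge4$. Take orthonormal vectors $e_{r,u}$ for $0\le r<L$ and $u\in[N]$. Put $\kappa:=(2L)^{-1/2}$ and
\[ \psi_r(u):=e_{r,F_r(u)}-e_{r-1,u}\quad(1\le r<L),\qquad\psi_L(u):=-e_{L-1,u}. \]
Each of Alice's $m$ loads chooses $u_r\in[N]$ for every odd $r$ and has the profile $\kappa\sum_{r\text{ odd}}\psi_r(u_r)$. Each of Bob's $m$ loads does the same for even $r$. The base load is $b:=m\kappa\,e_{0,1}$. The profiles of one load have equal squared norms, at most $\kappa^2L=1/2$, and nonnegative inner products. So \eqref{diam} holds.

Let $x^*$ be the profile in which every load chooses $u_r=p_{r-1}$ at all its steps. The sum telescopes to $d(x^*)=0$. If $x$ is a $\tau$-equilibrium and $d=d(x)$, then
\[ \ip{d}{x_i-x_i^*}=\Phi(x)-\Phi(x_{-i},x_i^*)+\tfrac12\|x_i-x_i^*\|^2\le\tau+\tfrac12 . \]
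Summing over $i$ gives
\begin{equation}\label{small}
\|d\|^2\le n\big(\tau+\tfrac12\big).
\end{equation}
Both statements of the theorem thus concern outputs that satisfy \eqref{small}.

For such an output, let $n_r$ be the number of loads that choose $u_r=p_{r-1}$, and put $n_0:=m$. For $0\le r<L$, the coordinate $e_{r,p_r}$ receives at least $\kappa n_r$ from step $r$, or from $b$ if $r=0$. It receives exactly $-\kappa n_{r+1}$ from step $r+1$. Therefore
\[ \kappa(m-n_L)\le\sum_{r=0}^{L-1}\ip{d}{e_{r,p_r}}\le\sqrt L\,\|d\| . \]
By \eqref{small}, $m-n_L\le L\sqrt{n(2\tau+1)}<n/6\le m/2$. So a strict majority of Bob's loads choose $u_L=p_{L-1}$, and Bob can compute $p_L=F_B(p_{L-1})$. Lemma \ref{lem:red} applies. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:shift}}\label{app:shift}
Put $\beta:=B+n+1$, and let $w$ be the least integer with $N:=2^w\ge(n^2\beta)^{C_0}$. Then $w=O(\log(n+B))$. Put $L:=\lfloor n/(2w)\rfloor$. Since a protocol has at least one round, it suffices to prove a lower bound of $L-3$ when $L\ge4$.

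\emph{Histories.} Load $r$ owns step $r$, for $r=1,\dots,n$. It belongs to Alice if $r$ is odd and to Bob otherwise. Histories are now bit strings. Divide the first $2wL$ steps into $L$ consecutive groups of length $2w$. In group $j$, the bits at the $w$ steps of the party holding $F_j$ spell an element of $[N]$. By convention, group $0$ spells $1$.

Each step has a rule that prescribes its bit from the earlier bits. At the $w$ steps just mentioned, the rule is to write the corresponding bit of $F_j(u)$, where $u$ is the element spelled in group $j-1$. At every other step, the rule is to write $0$. A rule depends only on the function of the party that owns the step. A string of length $r$ is \emph{valid} if it obeys the rules at all steps with the parity of $r$, and \emph{true} if it obeys all rules. Then \eqref{true} holds again, and the true string of length $n$ spells $p_1,\dots,p_L$.

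\emph{Signed patterns.} Work first on the real line. Let $\phi_0\ge0$ be a Lipschitz function of unit norm supported in $[0,1]$, and let $\phi_s:=\phi_0(\cdot-s)$ for $s\in\mathbb Z$. Put $\Gamma:=2^{n+2}$ and $\pi(h):=\sum_jh_j2^{j-1}$. The base load is $\frac12\phi_0$, and it holds the empty string. For each valid $h$ of length $r$, load $r$ has the profile
\[ v(h):=\frac12\,\phi_{r\Gamma+\pi(h)}-\frac1{\sqrt8}\Big(\phi_{(r-1)\Gamma+\pi(h)}+\phi_{(r-1)\Gamma+\pi(h)-2^{r-1}}\Big). \]
This is one fixed function shifted by $\pi(h)$. The profiles of a load have squared norm $1/2$ and nonnegative inner products, so \eqref{diam} holds.

Profiles of different loads are orthogonal unless their steps are consecutive. Let $h'$ have length $r-1$ and $h$ have length $r$. Since $0\le\pi(h')<2^{r-1}$, we have $\pi(h')\in\{\pi(h),\pi(h)-2^{r-1}\}$ exactly when $h'=h^-$. So $\ip{v(h')}{v(h)}$ equals $-1/\sqrt{32}$ if $h'=h^-$, and it is zero otherwise. For $r=1$, the same holds with the base load in place of $v(h')$.

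Let $r$ be the largest length of a true string that is held, and suppose $r<n$. Load $r+1$ holds a string that is not true, so by \eqref{true} it has no link. Switching to the true string lowers its cost by at least $1/\sqrt{32}>1/6$.

\emph{Nonnegative patterns.} Let $Q$ be a trapezoid of height $\max\phi_0$ that is flat on $[-2\Gamma,(n+2)\Gamma]$ and has ramps of length $\ell$. Replace each $v(h)$ by $v(h)+Q(\cdot-\pi(h))$, and subtract $nQ$ from the base load. The profiles of each load are now shifts of one nonnegative Lipschitz pattern, so A1--A4 hold on any interval that contains their supports.

As $\ell\to\infty$, we have $\|Q(\cdot-\pi(h))-Q\|^2=O(1/\ell)$ uniformly over the finitely many $h$. Thus all distances, all values of $\Phi$ and all regrets converge to those of the signed instance. Take $\ell$ large and multiply all functions by a common factor slightly below one. Then \eqref{diam} holds, and the regret found above still exceeds $1/6$. A translation and a norm-preserving dilation of time place everything in $[0,T]$. Adding a constant to the base load makes it nonnegative and changes no regret.

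At every $\tau$-equilibrium, load $n$ therefore holds the true string, which reveals $p_L$. A report is described by at most $n$ bits, so Lemma \ref{lem:red} applies and gives at least $L-3$ rounds. \hfill$\blacksquare$

\end{document}
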